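# Efficient Learning of Tunable Quantum Circuits with Hidden Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under standard cryptographic assumptions, the output state of a general deep circuit cannot be learned efficiently from copies of it. Programmable devices, however, also let the user shift their rotation angles. Does this help when the circuit, including the angles being shifted, is secret? We prove that it does, for a quantum learner that receives all output qubits of a noiseless device and knows the time order of its controls.

Consider an $N$-qubit circuit acting on $|0^N\rangle$, with arbitrary unknown Clifford gates and $d$ tunable RZ gates whose hidden offsets are multiples of $2\pi/2^m$. We recover its output exactly, at every setting, in time $(N+d)^{O(m)}$. This is polynomial for Clifford+T circuits of any depth whose T gates are hidden in the offsets.

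We also treat arbitrary unknown two-qubit gates acting on an unknown pure state, when both input wires of every gate carry a tunable Z and X rotation. There we learn, to inverse-polynomial accuracy and in polynomial time, how the output changes with the angles. In this second setting, single-copy measurements need exponentially many samples, and an efficient learner using only Z rotations would break learning with errors.

## INTRODUCTION

A description of a quantum device is useful if it predicts experiments that have not yet been performed. Tomography produces such a description at a cost exponential in the number of qubits. For a device with polynomially many gates, polynomially many samples are enough, and the obstacle is the time needed to process them.

Two results make this obstacle precise. Zhao et al. [2] showed, assuming the hardness of ring learning with errors, that even a quantum computer cannot efficiently learn the output of a general polynomial-size circuit from copies. Du, Hsieh and Tao [1] studied circuits made of unknown Clifford gates and RZ gates whose angles the learner sets. They showed that no efficient classical model predicts expectation values under all input distributions unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$. They left open what a quantum learner can do for this task. They also asked for efficient learners of states and unitaries with more than logarithmically many gates [1, SM J].

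The two models differ in what is secret. In Ref. [2] the non-Clifford gates are unknown and cannot be touched. In Ref. [1] they can be tuned, but their angles are known, so setting them to zero leaves a Clifford circuit. The natural common extension has tunable rotations with hidden offsets. It describes a miscalibrated processor, or a trained model whose parameters can be perturbed but not read. It contains every Clifford+T circuit, and the learner knows no setting at which the output is simple. This raises the question:

> Can a deep circuit be learned efficiently if its angles can be shifted but not read?

We give two positive answers, both for worst-case circuits of arbitrary depth and unknown layout. The first is an exact learner for Clifford+RZ circuits with input $|0^N\rangle$ and $m$-bit offsets, running in time $(N+d)^{O(m)}$. It removes the rotations one at a time, and everything it fails to remove stays inside a single diagonal unitary with a known list of terms. The second is a polynomial-time learner for arbitrary two-qubit gates with two rotation axes on each wire. It holds two copies at a time and allows an unknown pure input. For that setting we show that neither the second copy nor, under learning with errors (LWE), the second axis can be dropped.

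## RESULTS

**Problem setup.** A query consists of a classical setting $x$. It costs unit time and returns one noiseless copy of the full $N$-qubit output $\psi(x)$. The learner is a quantum computer. It knows the time order of the tunable rotations, but not the qubits on which they act or any of the fixed gates.

Write $R_Z(t)=e^{-itZ/2}$ and $R_X(t)=e^{-itX/2}$, and write $\doteq$ for equality up to a global phase. Our first class is

$$
\psi(x)=U(x)|0^N\rangle,\qquad U(x)=C_d\,R_Z(x_d+\theta_d)\,C_{d-1}\cdots R_Z(x_1+\theta_1)\,C_0 .\tag{1}
$$

The $C_l$ are arbitrary unknown Clifford unitaries. The offsets $\theta_l$ are unknown multiples of $2\pi/2^m$, with $m$ known. Zero offsets give the circuits of Ref. [1] with input $|0^N\rangle$. For $m=3$, $U(0)$ can be any Clifford+T circuit.

**Learnability of circuits with hidden offsets.** Our main result is proved in SM B.

**Theorem 1 (informal).** *For every circuit of the form (1), a quantum learner can find, with high probability and in time $(N+d)^{O(m)}$, a polynomial-size circuit $\hat U(x)$ such that $\hat U(x)|0^N\rangle\doteq\psi(x)$ for all $x\in\mathbb R^d$. It uses only pairs of outputs whose settings are uniformly random and differ in one angle.*

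The time is polynomial for each fixed $m$ and quasi-polynomial for $m=O(\log N)$. It does not depend on the number of Clifford gates.

In particular, suppose a pseudorandom state generator is implemented with Clifford+T gates. Its output can be reproduced exactly by anyone who can shift the phase of each T gate and collect all output qubits, including work qubits. This is consistent with Ref. [2], where only $x=0$ is available.

**Corollary 1.** *For circuits of the form (1):*

1. *After training, the learner can estimate any efficiently measurable bounded observable on $\psi(x)$, for every $x$, without further queries.*
2. *If the learner may also choose the input state, it can find, with high probability and within the same time bound, a circuit that implements $U(x)$ exactly for all $x$, using $N$ ancillas.*

The hard instances for classical learners in Ref. [1] belong to class (1). Thus, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, quantum learners predict this class efficiently for fixed $m$ and classical learners do not.

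**A provably efficient protocol for arbitrary two-qubit gates.** A second rotation axis removes the restriction to discrete gates. For $y=(\alpha_1,\beta_1,\alpha_2,\beta_2)$, let

$$
R(y)=R_X(\beta_1)R_Z(\alpha_1)\otimes R_X(\beta_2)R_Z(\alpha_2).
$$

Our second class is

$$
\psi(x)=U(x)\psi_0,\qquad U(x)=V_GR(x_G)\cdots V_1R(x_1),\qquad x_l\in\mathbb R^4.\tag{2}
$$

Here $V_l$ is an arbitrary unknown two-qubit unitary, and $V_l$ and $R(x_l)$ act on the same unknown pair of qubits. The input $\psi_0$ is an arbitrary unknown pure state. Hidden real offsets are included, since they can be absorbed into the $V_l$ and $\psi_0$.

**Theorem 2 (informal).** *For every circuit of the form (2), a learner holding two copies at a time can find, with high probability and in time $\mathrm{poly}(N,G,1/\epsilon)$, a circuit $\hat U$ with $G$ two-qubit gates such that $\hat U(x)\hat U(0)^\dagger\psi(0)$ is within trace distance $\epsilon$ of $\psi(x)$ for all $x$. If $\psi_0=|0^N\rangle$, it also obtains a circuit preparing $\psi(x)$ to this accuracy.*

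The proof is in SM C. The next theorem, proved in SM D, shows that both resources are needed.

**Theorem 3 (informal).** *Consider the task of Theorem 2 with an unknown input state.*

1. *A learner that measures one copy at a time needs $\Omega(2^{N/2})$ queries, even for $G=1$.*
2. *If only the Z rotations can be tuned, no polynomial-time quantum learner exists, assuming the hardness of LWE with polynomial modulus and inverse-polynomial noise rate.*

## DISCUSSION

For classes (1) and (2), the cryptographic obstacle to learning deep circuits depends on the circuit being frozen. Two outputs at settings that differ in one angle may each look random, but they are related by a structured operator, and a joint measurement can find it.

Several limitations remain. Both learners need the whole output, and we have not analyzed constant noise rates. The polynomial degrees are large and have not been optimized. Theorem 1 reproduces the device but does not return its original offsets. It also does not cover arbitrary real offsets. That extension would include learning Hamiltonian phase states with a public architecture, for which Ref. [21] gives evidence of hardness. Finally, both lower bounds use an unknown input state. Whether single-copy learners are computationally weaker on the input $|0^N\rangle$ is open.

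## METHODS

**Proof sketch of Theorem 1.** Suppose the learner can convert the output into $D\varphi(x)$. Here $\varphi$ involves only the first $j$ rotations, and $D$ is an unknown product of phases on known parities. Shifting $x_j$ by $\pi$ then applies $DP_jD^\dagger$, where $P_j$ is an unknown Pauli operator.

This operator lies in a known group of order a power of two and nilpotency class $O(m)$. Random earlier angles separate it from every inequivalent group element, so a hidden subgroup sieve finds it. The learner diagonalizes the operator and cancels $x_j$. What remains of $D$ is still diagonal, and the hidden offset adds one parity to its list.

**Proof sketch of Theorem 2.** Inserting a Pauli $P$ before the last gate $V$ applies $VPV^\dagger$ to the output. This operator is the top eigenvector of a $16\times16$ matrix of two-copy expectation values, with a constant spectral gap. The learner estimates $V$, undoes it, and continues.

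Done naively, this could multiply the error by a constant at every gate. We instead set the rotations of the gates already removed to random Paulis. Errors of size $\eta$ then bias the next estimate by only $O(G\eta^2)$, which is below $\eta$ once $\eta\ll1/G$.

**Proof sketch of Theorem 3.** Single-copy measurements on a Haar-random input give records that are nearly independent of the circuit. For the second part, controlled-phase gates store an LWE secret and commute with the Z rotations. On a suitable input, every query can be simulated from LWE samples.

---

# Supplementary Material

## SM A. Preliminary and literature review

### 1. Second moments of random rotations

A *family of length $j$* on $n$ qubits is a state

$$
\varphi(x)=e^{-i(x_j+\theta_j)P_j/2}\cdots e^{-i(x_1+\theta_1)P_1/2}\,\varphi_0 ,
$$

where $\varphi_0$ is a stabilizer state and the $P_l$ are Hermitian Pauli operators, with signs and $\pm I$ allowed. A Clifford unitary maps families to families. Hence (1) is a family of length $d$.

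Let $S$ be the group of stabilizers of $\varphi_0$ that commute with every $P_l$, and let $\Pi$ project onto its code space. Every $\varphi(x)$ lies in this space.

**Lemma 1.** *Let all angles be independent and uniform. Consider either*

- *(a) a family $\varphi(x)$, with $Q$ ranging over the logical Paulis of its code, or*
- *(b) a state $R(y)\chi$ for a fixed $N$-qubit state $\chi$, with $Q$ ranging over the Paulis on the two rotated qubits.*

*Then there are numbers $\lambda_I=1$ and $0\le\lambda_Q\le1/2$ for $Q\ne I$ such that every $B=\sum_Qb_QQ$ satisfies*

$$
\mathbb E\langle B\rangle=b_I,\qquad \mathbb E|\langle B\rangle|^2=\sum_Q\lambda_Q|b_Q|^2 .
$$

*Proof.* We first show that the law of the state, up to phase, is invariant under every $Q$.

In case (a), applying $P_l$ adds $\pi$ to the $l$-th angle and negates some later angles. Applying a stabilizer of $\varphi_0$ negates some angles. Up to phases, the Paulis commuting with all these operators are exactly the elements of $S$. The operators therefore generate all logical Paulis.

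In case (b), applying $X$ sends $(\alpha,\beta)$ to $(\alpha,\beta+\pi)$, and applying $Z$ sends it to $(\alpha+\pi,-\beta)$.

For $Q\ne Q'$, some Pauli commutes with exactly one of them. Invariance gives $\mathbb E\langle Q\rangle\langle Q'\rangle=0$. It remains to bound $\lambda_Q=\mathbb E\langle Q\rangle^2$ for $Q\neq I$.

If $Q$ anticommutes with a rotation axis, let $t$ be the angle of the last such rotation. Then $\langle Q\rangle=u\cos t+v\sin t$, where $u$ and $v$ are expectations of two anticommuting Paulis before that rotation. Since $u^2+v^2\le1$, we get $\lambda_Q\le1/2$. Otherwise we are in case (a), and $\langle Q\rangle=\langle\varphi_0|Q|\varphi_0\rangle=0$ because $Q\notin\pm S$. ∎

The two-copy averages used below have degree at most two in each angle. Uniform angles can therefore be replaced by uniform multiples of $\pi/2$. We allow the learner arbitrary two-qubit gates, which can be approximated over a finite gate set with polylogarithmic overhead.

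### 2. Literature review

**Learning fixed circuits.** Efficient learners are known for circuits with few non-Clifford gates [3, 4] and for shallow circuits [5]. Recent work covers Clifford-scrambled product states [6], typical Clifford circuits doped with larger numbers of T gates [7], and random circuits of limited depth [8]. These algorithms need no tunable gates, so their access is weaker than ours. Under the assumption of Ref. [2], none of them extends to all polynomial-size Clifford+T circuits. We know of no earlier algorithm that learns this whole class from shifted angles.

**Learning by perturbation.** Removing the last stage of a computation by comparing perturbed outputs is the idea of classical differential fault analysis [9]. Value injection [10] is a related learning model. Hhan and Yamada [11] recover a Pauli operator relating two unknown unitaries by a version of Simon's algorithm.

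**Hidden subgroups.** Finding a group element that relates two states is the translating coset problem of Friedl et al. [12], and is close to the state hidden subgroup problem [15]. The sieve in Lemma 3 is that of Imran and Ivanyos [13], in the tradition of Kuperberg [14]. We prove the version for approximately orthogonal mixed states that we need. The last step of Theorem 1 is a phase-state learning problem, as studied in Ref. [16]. The new ingredients are the invariant (3) and the gap in Lemma 2, which reduce an arbitrarily deep circuit to these problems.

**Other tools.** Theorem 2 uses Pauli twirling as in randomized compiling [17]. Corollary 1 uses the conjugated-swap construction of Ref. [5]. The first part of Theorem 3 applies the purity-testing argument of Ref. [18]. The second uses the binary expansion of LWE samples, as in Ref. [20].

## SM B. Exact learning with hidden offsets (Proof of Theorem 1)

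**Theorem (formal statement of Theorem 1).** *Let $m\ge2$. There is a quantum algorithm that, given $N,d,m,\delta$ and a device of the form (1), runs in time $(N+d)^{O(m)}\mathrm{polylog}(1/\delta)$. With probability at least $1-\delta$, it outputs a circuit $\hat U(x)$ of $\mathrm{poly}(N,d)$ Clifford and RZ gates such that $\hat U(x)|0^N\rangle\doteq\psi(x)$ for all $x$. It uses only pairs $\psi(x)\otimes\psi(x+te_j)$, with a fresh uniform $x$ for each pair and $t\in\{\pi/2,\pi\}$.*

Put $q=2^m$ and $\omega=e^{2\pi i/q}$. For $v,z\in\mathbb F_2^n$, let $[v\cdot z]\in\{0,1\}$ be their inner product, regarded as an integer. For a list $\mathcal V=(v_1,\dots,v_L)$ and $b\in\mathbb Z_q^L$, define

$$
D_b|z\rangle=\omega^{\sum_i b_i[v_i\cdot z]}|z\rangle .
$$

Conjugation by $X^u$ replaces each $b_i$ by $(-1)^{u\cdot v_i}b_i$, up to an overall power of $\omega$. So the operators $D_bX^u$ represent the group

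$$
\mathcal G=\mathbb Z_q^L\rtimes\mathbb Z_2^n
$$

up to powers of $\omega$. Whenever we form $\mathcal G$, we first append the $n$ unit vectors to the list. Then $n\le L$, and $\mathcal G$ contains every Pauli up to phase.

We say that a random pure state $\phi$ has *gapped symmetry* $\mathcal S\le\mathcal G$ if two conditions hold:

- each $g\in\mathcal S$ multiplies all values of $\phi$ by one scalar;
- each $g\notin\mathcal S$ satisfies $\mathbb E|\langle\phi|g|\phi\rangle|^2\le1-4/q^3$.

The next two lemmas are proved in the subsections below.

**Lemma 2 (Gap).** *Let $\varphi$ be a family whose group $S$ has no diagonal element other than $I$. For every $a\in\mathbb Z_q^L$ and uniform $x$, the state $D_a\varphi(x)$ has gapped symmetry*

$$
\mathcal S=\{g:\ D_a^\dagger gD_a\doteq s\text{ for some }s\in S\}.
$$

**Lemma 3 (Finding a translation).** *Let $\phi$ have gapped symmetry $\mathcal S$, and let $g_0\in\mathcal G$. Given the list and independent samples of $\phi\otimes g_0\phi$, one can find an element of $g_0\mathcal S$ with probability at least $1-\delta$ in time $(2L)^{O(m)}\mathrm{polylog}(1/\delta)$.*

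*Proof of Theorem 1.* We maintain an invariant for $j=d,d-1,\dots,0$. The learner knows a circuit $W$ depending on $x_{j+1},\dots,x_d$, a number $n\le N$, and a list $\mathcal V$ of $d-j$ vectors, such that

$$
W\psi(x)\doteq D_a\,\varphi(x_1,\dots,x_j)\otimes|0^{N-n}\rangle\qquad\text{for all }x.\tag{3}
$$

The coefficients $a$ are fixed and unknown, and $\varphi$ is an unknown family of length $j$ with offsets $\theta_1,\dots,\theta_j$. For $j=d$, take $W=I$. Write $\phi=D_a\varphi$.

Any known circuit of X and CNOT gates may be appended to $W$. It maps $\varphi$ to another family, and it maps each parity to a known parity or its complement. So (3) persists with a known list of the same length.

*Step 1: remove frozen qubits.* Measure $\phi(x)$ in the computational basis for uniform $x$. By Lemma 1, the average state of $\varphi$ is $\Pi/\operatorname{Tr}\Pi$. Since $D_a$ is diagonal, the outcome is uniform on the affine space $A$ cut out by the diagonal elements of $S$. The affine span of $O(N+\log(d/\delta))$ outcomes equals $A$ except with probability $\delta/(3d+3)$.

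Append X and CNOT gates that map $A$ to $\mathbb F_2^{n'}\times\{0\}$. Now $Z_i\in S$ for every $i>n'$. On those qubits $\varphi_0$ is $|0\rangle$, and every $P_l$ acts as $I$ or $Z$. Drop them, truncate the vectors of $\mathcal V$, and rename $n'$ as $n$. The invariant holds, and $S$ now has no diagonal element other than $I$.

*Step 2: find the last axis.* Let $\tilde P=D_aP_jD_a^\dagger$, which belongs to $\mathcal G$ up to phase. We have

$$
\phi(x+te_j)=e^{-it\tilde P/2}\phi(x).
$$

Pairs with $t=\pi$ therefore give samples of $\phi\otimes\tilde P\phi$. By Lemmas 2 and 3, the learner finds $g\doteq D_aP_jsD_a^\dagger$ for some $s\in S$.

The operator $s$ fixes $\varphi_0$ and commutes with all axes, so replacing $P_j$ by $P_js$ changes neither the family nor $S$. After this replacement, $g\doteq\tilde P$. Rescaling so that $g^2=I$ gives $g=\pm\tilde P$.

To fix the sign, run swap tests between $\phi(x+\frac\pi2e_j)$ and $e^{-i\pi g/4}\phi(x)$. The rotation is implemented with an ancilla and controlled-$g$ gates. The correct sign always passes. The wrong sign gives mean squared overlap $\mathbb E\langle\varphi|P_j|\varphi\rangle^2$.

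If $P_j\notin\pm S$, this overlap is at most $1/2$ by Lemma 1, and $O(\log(d/\delta))$ tests suffice. If $P_j\in\pm S$, the rotation contributes only a global phase, so we may redefine the sign of $P_j$. In both cases the learner now knows $\tilde P$ exactly.

*Step 3: make the axis diagonal.* The operators $\tilde P$ and $P_j$ flip the same string $u$ of bits. If $u=0$, go to Step 4. Otherwise, append CNOT gates to make $u=e_1$. For $w\in\mathbb F_2^{n-1}$, write

$$
\tilde P|0,w\rangle=\lambda(w)|1,w\rangle,\qquad P_j|0,w\rangle=\mu(w)|1,w\rangle .
$$

Let $\Delta$ be the diagonal unitary that fixes $|0,w\rangle$ and multiplies $|1,w\rangle$ by $\lambda(w)$. Define $\Gamma$ in the same way from $\mu$.

The learner can implement $\Delta$, because $\lambda$ is a known constant times a known product of parity phases. The unitary $\Gamma$ is unknown. It is Clifford, because $\mu(w)$ has the form $i^k(-1)^{v\cdot w}$, and it satisfies $P_j=\Gamma X_1\Gamma^\dagger$.

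Write $D_a(z)$ for the diagonal entries of $D_a$. Then $\lambda(w)=D_a(1,w)\mu(w)/D_a(0,w)$, and hence

$$
\Delta^\dagger D_a=D'\,\Gamma^\dagger,\qquad\text{where } D'(z_1,w)=D_a(0,w).
$$

The unitary $D'$ acts trivially on the first qubit, so it commutes with the Hadamard gate $\mathsf H_1$. Appending $\mathsf H_1\Delta^\dagger$ to $W$ gives

$$
\mathsf H_1\Delta^\dagger D_a\varphi=D'\,\big(\mathsf H_1\Gamma^\dagger\varphi\big).
$$

The state in parentheses is a family of length $j$ whose last axis is $Z_1$. The list for $D'$ is obtained by setting the first coordinate of every vector in $\mathcal V$ to zero. Thus (3) holds again, with a diagonal last axis.

*Step 4: cancel the rotation.* Now $P_j=\pm Z^v$, with known sign and known $v$. Append $e^{ix_jP_j/2}$, which commutes with $D_a$. What remains of the rotation is

$$
e^{-i\theta_jP_j/2}\doteq\operatorname{diag}\big(e^{\pm i\theta_j[v\cdot z]}\big).
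$$

Since $e^{i\theta_j}$ is a power of $\omega$, adding $v$ to the list establishes (3) for $j-1$.

*Termination.* At $j=0$, perform Step 1 once more. A stabilizer state of full support is obtained from $|+^n\rangle$ by phase gates $i^{z_k}$ and controlled-Z gates $i^{z_k+z_l-(z_k\oplus z_l)}$. Append all vectors of weight one or two to the list. As $4\mid q$, we then have $\phi\doteq D_b|+^n\rangle$ for some $b$.

Apply Lemma 2 to the family $|+^n\rangle$ of length zero, and Lemma 3 to the samples $|+^n\rangle\otimes\phi$. This gives $g$ with $g|+^n\rangle\doteq\phi$. The output circuit prepares $g|+^n\rangle\otimes|0^{N-n}\rangle$ and applies $W^\dagger$.

There are $d+1$ rounds, each with at most three randomized procedures. We give each procedure failure probability $\delta/(3d+3)$. Every list has length $O(d+N^2)$, and each round adds $\mathrm{poly}(N,d)$ gates to $W$. The stated bounds follow. ∎

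### 1. The gap (Proof of Lemma 2)

Elements of $\mathcal S$ act as fixed scalars, because $S$ fixes every $\varphi(x)$. Let $g\notin\mathcal S$ and $B=D_a^\dagger gD_a\doteq D_bX^u$. The compression $\Pi B\Pi$ has norm at most one, so its logical Pauli coefficients satisfy $\sum_Q|b_Q|^2\le1$. Lemma 1 gives

$$
\mathbb E|\langle\varphi|B|\varphi\rangle|^2\le\tfrac12+\tfrac12|b_I|^2,\qquad b_I=\frac{\operatorname{Tr}\Pi B}{\operatorname{Tr}\Pi}=2^{-n}\sum_{s\in S}\operatorname{Tr}(sB).
$$

It suffices to prove $|b_I|^2\le1-8/q^3$.

Only an element $s$ that flips the string $u$ contributes to the sum. There is at most one, since the product of two would be diagonal. If there is none, $b_I=0$. Otherwise $sB\doteq\operatorname{diag}(\omega^{f(z)})$, where $f:\mathbb F_2^n\to\mathbb Z_q$ is an integer combination of parities. This $f$ is not constant, because $g\notin\mathcal S$.

The identity

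$$
[v\cdot z]=\sum_{\emptyset\ne T\subseteq\operatorname{supp}v}(-2)^{|T|-1}\prod_{i\in T}z_i
$$

shows that $f$ is a multilinear polynomial of degree at most $m$ modulo $q$.

A nonzero polynomial of this kind is nonzero on at least a $2^{-m}$ fraction of the cube. To see this, choose a maximal monomial with nonzero coefficient. It survives every assignment of the other variables, so each resulting subcube contains a nonzero value.

Applying this to $f-c$ for each constant $c$ gives $\Pr[f(z)\ne f(z')]\ge1/q$ for independent uniform $z,z'$. Distinct powers of $\omega$ are at distance at least $4/q$. Therefore

$$
|b_I|^2=\big|\mathbb E_z\omega^{f(z)}\big|^2=1-\tfrac12\mathbb E_{z,z'}\big|\omega^{f(z)}-\omega^{f(z')}\big|^2\le1-\frac8{q^3}.\qquad∎
$$

### 2. The sieve (Proof of Lemma 3)

*The group.* Let $\mathcal K=(\mathcal G\times\mathcal G)\rtimes\mathbb Z_2$ act on the two registers, with the last factor exchanging them. It is a 2-group whose exponent divides $4q$. We use three facts about it.

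First, $\mathcal K$ has a normal series with factors $\mathbb Z_2$, $\mathbb Z_2^{2n}$ and $\mathbb Z_q^{2L}$. Every subgroup is therefore generated by at most $4L+1$ elements.

Second, $\mathcal K$ has a central series of length $c=2m+3$ whose factors have exponent two. Put $\mathcal G_0=\mathcal G$ and $\mathcal G_i=2^{i-1}\mathbb Z_q^L$ for $1\le i\le m+1$. This is such a series for $\mathcal G$. For $\mathcal K$, take $\mathcal K$ followed by the groups $\mathcal G_i\times\mathcal G_i$. Between consecutive products, insert

$$
\{(g,g')\in\mathcal G_i\times\mathcal G_i:\ g\equiv g'\bmod\mathcal G_{i+1}\}.
$$

Third, $\mathcal G$ acts faithfully on $\{1,\dots,L\}\times\mathbb Z_q$ by $(i,t)\mapsto(i,\,b_i+(-1)^{u\cdot v_i}t)$. So $\mathcal K$ is a permutation group on $2Lq$ points. Membership, normal closures and kernels can be computed in time $\mathrm{poly}(Lq)$ by standard permutation group algorithms [22]. These suffice for all the group computations below.

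*The hidden subgroup.* The element $h_0=\mathrm{SWAP}\,(g_0\otimes g_0^{-1})$ fixes every sample up to a fixed phase. Let

$$
H=\{1,h_0\}\cdot\big(\mathcal S\times g_0\mathcal Sg_0^{-1}\big).
$$

This is a subgroup, and each of its elements acts on the samples as a fixed scalar. Every element of $H$ that exchanges the registers has the form $\mathrm{SWAP}\,(g_1\otimes g_2)$ with $g_1\in g_0\mathcal S$. It is therefore enough to find generators of $H$.

Let $\tau$ be the density matrix of one sample, and let $k\notin H$. Multiplying on the right by $h_0$ does not change $|\operatorname{Tr}\tau k|$, so we may assume $k=g_1\otimes g_2$. One of $g_1$ and $g_0^{-1}g_2g_0$ lies outside $\mathcal S$. By Cauchy–Schwarz,

$$
|\operatorname{Tr}\tau k|\le(1-4/q^3)^{1/2}\le e^{-2/q^3}.
$$

Group the samples into blocks of size $M$, with $M$ a multiple of $4q^2$, and let $k$ act as $k^{\otimes M}$. The powers of $\omega$ disappear, so this is a linear representation. The scalar of any $k\in H$ disappears too, because its $4q$-th power is a power of $\omega$. The function $f(k)=(\operatorname{Tr}\tau k)^M$ thus equals $1$ on $H$, and has modulus at most $e^{-2M/q^3}$ elsewhere.

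We first describe the algorithm assuming that $f$ is exactly the indicator $\mathbf 1_H$.

*Shrinking a known subgroup.* Let $K\supseteq H$ be a known subgroup, initially $\mathcal K$. Put $K_0=K$, and let $K_{i+1}$ be generated by the squares of elements of $K_i$ and by $[K_i,K]$. By the first two facts, $K_c=1$, and each $K_i/K_{i+1}$ is a vector space over $\mathbb F_2$ of dimension at most $4L+1$.

A *level-$i$ sample* is a collection of blocks, with $K$ acting on all of them simultaneously, in a state $\rho$ such that

$$
\operatorname{Tr}(\rho k)=\mathbf 1[k\in HK_i]\qquad\text{for all }k\in K.
$$

A fresh block is a level-$c$ sample.

Take a level-$(i+1)$ sample. For each character $\chi$ of $K_i/K_{i+1}$, define the projector

$$
\Pi_\chi=|K_i|^{-1}\sum_{z\in K_i}\chi(z)\,z .
$$

These projectors commute with $K$. They sum to the projector onto the vectors fixed by $K_{i+1}$, on which $\rho$ is supported. On that subspace, representatives of a basis of $K_i/K_{i+1}$ act as commuting involutions. Hadamard tests of those representatives therefore implement the measurement $\{\Pi_\chi\}$. We have

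$$
\operatorname{Tr}(\rho\,\Pi_\chi k)=|K_i|^{-1}\sum_{z\in K_i}\chi(z)\,\mathbf 1[zk\in HK_{i+1}].\tag{4}
$$

This vanishes for $k\notin HK_i$. For $k=z_0h$ with $z_0\in K_i$ and $h\in H$, it equals $\chi(z_0)\operatorname{Tr}(\rho\Pi_\chi)$. After outcome $\chi$, the expectation of $k$ is thus $0$ in the first case and $\chi(z_0)$ in the second.

Measure $4L+2$ independent level-$(i+1)$ samples. By Gaussian elimination, find a nonempty subset whose characters multiply to $1$. The tensor product of those samples is a level-$i$ sample. Recursively, at most $(4L+2)^c$ blocks produce a level-$1$ sample.

On that sample, measure a character $\chi$ of $K/K_1$. By (4) with $i=0$ and $k=1$, the outcome is always trivial on $H$. The trivial character occurs with probability $|HK_1|/|K|$.

Suppose $H\ne K$. Every maximal subgroup of a 2-group has index two, and so contains $K_1$. Choosing one that contains $H$ shows that $|HK_1|/|K|\le1/2$. Replacing $K$ by $\ker\chi$ therefore halves $K$ with probability at least $1/2$, and it always preserves $H\subseteq K$. After $O(mL+\log(1/\delta))$ repetitions, $K=H$ with probability at least $1-\delta/2$.

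*Removing the idealization.* Every projector used is a linear combination of tensor products of group elements. The outcome probabilities therefore depend on a block only through $f$.

Let $\ell$ be the regular representation of $\mathcal K$. For any positive-definite function $f$ with $f(1)=1$, the matrix

$$
\sigma_f=|\mathcal K|^{-1}\sum_kf(k)\,\ell(k)^{-1}
$$

is a density matrix with $\operatorname{Tr}(\sigma_f\ell(k))=f(k)$. We may compute the real and ideal outcome probabilities from $\sigma_f$ and $\sigma_{\mathbf 1_H}$. Their distance satisfies

$$
\|\sigma_f-\sigma_{\mathbf 1_H}\|_1\le|\mathcal K|\,e^{-2M/q^3}.
$$

Summed over all blocks, this error is at most $\delta/2$ for some $M=O(q^3(mL+\log(1/\delta)))$. The total time is $(2L)^{O(m)}\mathrm{polylog}(1/\delta)$. ∎

### 3. Proof of Corollary 1

The first claim follows by running $\hat U(x)$ and measuring.

For the second, feed the device $\bigotimes_iR_X(\beta_i)R_Z(\alpha_i)|0\rangle$, with uniform angles shared by the two members of each pair. This prepends $2N$ rotations whose axes generate all Paulis, so $S=\{I\}$ as long as they remain.

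Run Steps 1–4 for the $d$ rotations of the device. No qubit is dropped and no axis is redefined, so each step is an operator identity. We obtain $W(x)U(x)\doteq B$, where $B=D_aC$ for an unknown Clifford $C$ and a known list.

For each $P\in\{X_i,Z_i\}$, insert a rotation about $P$ just before the device. Step 2 then returns $BPB^\dagger$ with its sign.

A swap of qubit $i$ with an ancilla is a product of three gates. Each applies $X_i$ or $Z_i$, controlled on the ancilla in the Z or X basis. Replacing these Paulis by their conjugates implements $(B\otimes I)\,\mathrm{SWAP}\,(B^\dagger\otimes I)$ on $2N$ qubits. Preceding this by an ordinary swap gives $B\otimes B^\dagger$. Applying $W(x)^\dagger$ to the first register then implements $U(x)$. ∎

## SM C. Learning arbitrary two-qubit gates (Proof of Theorem 2)

**Theorem (formal statement of Theorem 2).** *There is a quantum algorithm that holds at most two outputs of a device (2) at a time and runs in time $\mathrm{poly}(N,G,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a circuit $\hat U$ of the form (2), up to signs of the angles, such that $\hat U(x)\hat U(0)^\dagger\psi(0)$ is within trace distance $\epsilon$ of $\psi(x)$ for all $x$. If $\psi_0=|0^N\rangle$, it also returns a string $z$ such that $\hat U(x)|z\rangle$ satisfies the same bound.*

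We may assume that $(\alpha_1,\beta_1)$ always acts on the lower-numbered qubit of its pair. Indeed, working from the last gate to the first, we can absorb a swap into $V_l$ and relabel the earlier qubits. This only permutes the qubits of $\psi_0$.

As in the proof of Lemma 1, each two-qubit Pauli $P$ gives a known map $y\mapsto y^P$ with $R(y^P)\doteq PR(y)$. Consider a state $\phi(y)=VR(y)\chi$, where $V$ and $R(y)$ act on an unknown pair $J^*$. For each pair $J$ of qubits and each $P$, define a Hermitian form on operators $B$ supported on $J$:

$$
F_{J,P}(B)=\mathbb E_y\big|\langle\phi(y^P)|B|\phi(y)\rangle\big|^2 .
$$

In the Pauli basis this is a $16\times16$ matrix. Its entries are expectations of the unitaries $\mathrm{SWAP}\,(Q\otimes Q')$ on $\phi(y)\otimes\phi(y^P)$, so Hadamard tests estimate them.

**Lemma 4 (The last gate).** *There are absolute constants $\zeta_0,C_1>0$ with the following property. Given all entries of all $F_{J,P}$ to within $\zeta\le\zeta_0$, one can compute $J^*$ and a unitary $\hat V$ in time $\mathrm{poly}(N,1/\zeta)$, such that $\|\hat V-cVQ\|\le C_1\zeta$ for some phase $c$ and Pauli $Q$.*

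*Proof of Theorem 2.* Let $\eta=c_2\epsilon^2/(N^2G)$ for a sufficiently small absolute constant $c_2$.

*The Pauli ambiguity.* For every Pauli $Q$, there is a sign vector $\varsigma\in\{\pm1\}^4$ with

$$
V_lR(y)=(V_lQ)\,R(\varsigma y)\,Q .
$$

Each tensor factor of the rightmost $Q$ can be absorbed into the preceding gate on its qubit, or into the input state. We may therefore replace $V_l$ by $cV_lQ$ without changing any later gate. The price is an unknown sign on each of its four angles.

*Stage 1: the gates.* Proceed for $l=G,\dots,1$. Suppose that for all $k>l$ the pair of gate $k$ is known and $\|\hat V_k-V_k\|\le\eta$, after the replacements just described.

Set the angles of the gates before $l$ to zero. For every copy separately, choose the angles of the gates after $l$ independently from $\{0,\pi\}$. Whatever the unknown signs are, the rotations of gate $k$ then form a known uniformly random Pauli $P_k$, up to phase. Apply

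$$
P_{l+1}\hat V_{l+1}^\dagger\cdots P_G\hat V_G^\dagger
$$

to the output, and discard the $P_k$.

Put $E_k=\hat V_k^\dagger V_k$. The innermost factor of the combined circuit is $P_GE_GP_G$. Its average over $P_G$ is the Pauli channel whose probabilities are the squared moduli of the Pauli coefficients of $E_G$. The non-identity probabilities sum to at most $\|E_G-I\|^2\le\eta^2$.

On the identity branch, the same argument applies to gate $G-1$, and so on. The processed copy is therefore a mixture with weight at least $1-G\eta^2$ on $V_lR(x_l)\chi$, where $\chi$ is the fixed state entering gate $l$.

Each entry of $F_{J,P}$ is thus biased by at most $4G\eta^2$. Polynomially many samples estimate all entries to total error $\zeta=5G\eta^2$. Our choice of $\eta$ ensures that $\zeta\le\zeta_0$ and $C_1\zeta\le\eta$. Lemma 4 now gives the pair of gate $l$ and an estimate with error at most $\eta$. This closes the induction.

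At the end,

$$
\psi(x)\doteq U'(\varsigma x)\,\psi_0' .
$$

Here $\varsigma\in\{\pm1\}^{4G}$ is unknown, and $\psi_0'$ differs from $\psi_0$ by a Pauli and a qubit permutation. The learner has a circuit within $G\eta$ of $U'(x)$ in operator norm, for all $x$.

*Stage 2: the signs.* Put the $4G$ rotations in time order. Fix rotation $j$, with axis $\sigma$. Choose the earlier angles of $x$ uniformly, and set the others to zero. Let

$$
T_\pm=U'(\pm\tfrac\pi2e_j)\,U'(0)^\dagger .
$$

Then $\psi(x+\frac\pi2e_j)\doteq T_{\varsigma_j}\psi(x)$. Using swap tests and the approximate circuit, estimate

$$
\mathbb E\big|\langle\psi(x+\tfrac\pi2e_j)|T_\pm|\psi(x)\rangle\big|^2
$$

to within $O(G\eta)$, and choose the sign with the larger estimate. The correct sign has value $1$. The wrong sign has value $\mathbb E\langle\sigma\rangle^2$, evaluated just before rotation $j$. There are three cases.

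- If $\sigma=X$, the preceding Z rotation makes this value at most $1/2$. The chosen sign is correct.
- Suppose $\sigma=Z$ and an earlier gate touches this qubit. Let $V_k$ be the last such gate. Lemma 1(b), applied to the traceless unitary $V_k^\dagger ZV_k$, again gives at most $1/2$. The chosen sign is correct.
- Otherwise, rotation $j$ is the first operation on its qubit. A wrong choice implies $\langle\psi_0'|Z|\psi_0'\rangle^2\ge1-O(G\eta)$. Every Z rotation of that qubit then moves $\psi_0'$ by trace distance $O(\sqrt{G\eta})$.

The third case occurs at most $N$ times, and those rotations commute back to the input. Let $\hat U$ be the estimated circuit with the chosen signs. For every $x$, the state $\hat U(x)\psi_0'$ is within $O(N\sqrt{G\eta})$ of $\psi(x)$. Moreover, $\hat U(0)^\dagger\psi(0)$ is within $G\eta$ of $\psi_0'$. The total error is at most $\epsilon$ for small $c_2$.

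If $\psi_0=|0^N\rangle$, then $\psi_0'$ is a basis state $|z\rangle$. Repeated measurements of $\hat U(0)^\dagger\psi(0)$ find $z$. A union bound over all estimates completes the proof. ∎

### Recovering the last gate (Proof of Lemma 4)

Let $A_P=VPV^\dagger$, so that $\phi(y^P)\doteq A_P\phi(y)$.

*Finding the pair.* Define

$$
\nu(J)=\min_P\ \max_{B\text{ unitary on }J}F_{J,P}(B).
$$

Clearly $\nu(J^*)=1$. We claim that $\nu(J)\le1-c_0$ for every $J\ne J^*$, with an absolute constant $c_0>0$.

The value $\nu(J)$ is a continuous function of $V$ and of the marginal of $\chi$ on $J\cup J^*$, which has at most four qubits. By compactness, it is enough to rule out $\nu(J)=1$.

Suppose $F_{J,P}(B)=1$ for a unitary $B$. Then every $\phi(y)$ is an eigenvector of $A_PB$. Its eigenvalue is continuous in $y$ and takes finitely many values, so it is a constant $c$.

The operators $R(y)$ span all two-qubit operators. Hence the states $\phi(y)$ span a space $\mathbb C^4\otimes\mathcal R$, whose first factor is the pair $J^*$. On this space $B=cA_P$.

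Choose a qubit in $J^*\setminus J$. Its Paulis preserve the space and commute with $B$, so they commute with $A_P$. This cannot hold for all $P$, because the $A_P$ span all operators on $J^*$. The claim follows. For small $\zeta_0$, a search over a fixed net of $U(4)$ therefore identifies $J^*$.

*Finding the gate.* We have

$$
F_{J^*,P}(B)=\mathbb E_y\big|\langle R(y)\chi|\,PV^\dagger BV\,|R(y)\chi\rangle\big|^2 .
$$

The map $B\mapsto PV^\dagger BV$ preserves the Hilbert–Schmidt inner product. By Lemma 1(b), the form has eigenvalue $1$ at $A_P$, and all its other eigenvalues are at most $1/2$. The top eigenvector $\hat A_P$ of the Hermitian part of its estimate is thus within $O(\zeta)$ of $A_P$, up to phase.

Search a $\zeta$-net of $U(4)$ for the $\hat V$ minimizing

$$
\max_P\min_{|c|=1}\|\hat A_P-c\,\hat VP\hat V^\dagger\| .
$$

The minimum is $O(\zeta)$. So $E=\hat V^\dagger V$ satisfies $EPE^\dagger=c_PP+O(\zeta)$, and Hermiticity allows us to take $c_P=\pm1$.

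Choose a Pauli $Q$ with $QPQ=c_PP$ for the four generators $P=X_1,Z_1,X_2,Z_2$. Then $EQ$ commutes with these generators up to $O(\zeta)$, and hence with every two-qubit Pauli up to $O(\zeta)$. Averaging over Pauli conjugations shows that $EQ$ is within $O(\zeta)$ of a phase times the identity. ∎

## SM D. Limits of weaker access (Proof of Theorem 3)

We use decision LWE [19] in the following form. For every polynomial $p$, there are a polynomial modulus $\kappa(n)$ and an error distribution, bounded by $\kappa/p(n)$ except with negligible probability, with this property: no polynomial-time quantum algorithm distinguishes polynomially many samples $(a,\langle a,s\rangle+e)$ from uniform pairs. Here $a$ and $s$ are uniform in $\mathbb Z_\kappa^n$.

**Theorem (formal statement of Theorem 3).** *Consider learners that meet the guarantee of Theorem 2 for every circuit and pure input, with $\epsilon=1/10$ and probability $2/3$.*

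1. *For $G=1$, a learner that measures each copy separately needs $\Omega(2^{N/2})$ queries. This allows adaptive settings and arbitrary adaptive measurements.*
2. *Suppose all X angles are fixed to zero, both in the queries and in the guarantee. Under the LWE assumption, no polynomial-time quantum learner exists, even if it may output an arbitrary unitary circuit.*

*Proof of part 1.* Let $\psi_0$ be Haar random, and put $D=2^N$. We may assume that the learner is deterministic and uses rank-one measurements.

Fix a record of $t$ outcomes. Let $v_1,\dots,v_t$ be the corresponding unit vectors, pulled back through the circuit at the settings used. The probability of this record, divided by its probability on maximally mixed copies, is

$$
D^t\,\mathbb E\prod_i|\langle v_i|\psi_0\rangle|^2=\frac{D^t\operatorname{per}(\langle v_i|v_j\rangle)}{D(D+1)\cdots(D+t-1)}\ge1-\frac{t^2}{2D}.
$$

We used the fact that a positive semidefinite matrix with unit diagonal has permanent at least one [23]. Maximally mixed copies do not depend on the circuit. The records under any two circuits are therefore within total variation distance $t^2/D$.

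Take $V_1=I$ or $V_1=\mathsf H\otimes I$ on the first two qubits. Let $x^*$ have $\alpha_1=\pi$ and all other angles zero. Then $\psi(x^*)\doteq\sigma\psi(0)$, with $\sigma=Z_1$ or $\sigma=X_1$ respectively.

A non-identity Pauli has mean squared expectation $1/(D+1)$ in a Haar-random state. So, with probability $1-o(1)$, all three-qubit marginals of $\psi(0)$ are $o(1)$-close to maximally mixed.

A successful learner's two-qubit unitary $\hat U(x^*)\hat U(0)^\dagger$ must then have squared Pauli coefficient at least $0.99-o(1)$ on $\sigma$. This cannot hold for both choices of $\sigma$. The learner thus identifies the circuit with probability $2/3-o(1)$, which requires $t=\Omega(\sqrt D)$. ∎

*Proof of part 2.* Use one control qubit and $n\lceil\log_2\kappa\rceil$ data qubits. The data qubits hold the binary digits of a vector $a\in\mathbb Z_\kappa^n$.

The first gate is a Hadamard on the control, tensored with the identity on a data qubit. It is followed by one controlled-phase gate between the control and each data qubit. The phase for digit $k$ of $a_i$ is $2\pi2^ks_i/\kappa$.

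For large $n$, both $N$ and $G$ are at most $n^2$. The learner's time and output length are therefore bounded by a polynomial $t(n)$ that does not depend on $\kappa$. Choose $p=1000t$ and $r=100t$.

Take $r$ challenge samples $(a^{(k)},b^{(k)})$. The $a^{(k)}$ are distinct except with negligible probability. Let

$$
\psi_0=|+\rangle\otimes r^{-1/2}\sum_k|a^{(k)}\rangle .
$$

Let $\alpha$ be the angle applied to the control before the Hadamard. Every other tunable rotation commutes to the end of the circuit. Up to those known Z rotations, the output is

$$
r^{-1/2}\sum_k\Big(\cos\tfrac\alpha2\,|0\rangle-i\,e^{2\pi i\langle a^{(k)},s\rangle/\kappa}\sin\tfrac\alpha2\,|1\rangle\Big)\,|a^{(k)}\rangle .
$$

The distinguisher answers queries with this state, using $b^{(k)}$ in place of $\langle a^{(k)},s\rangle$. The state has $2r$ known amplitudes, so it can be prepared efficiently. The distinguisher stops the learner after $t$ steps.

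Let $T$ be the unitary that the hypothesis assigns to changing $\alpha$ from $0$ to $\pi$, with all other angles zero. Using swap tests, the distinguisher estimates the squared overlap between $T\psi(0)$ and

$$
\xi_b=|1\rangle\otimes r^{-1/2}\sum_ke^{2\pi ib^{(k)}/\kappa}|a^{(k)}\rangle .
$$

For LWE samples, each simulated copy has error at most $2\pi/p$. All queries together have error below $0.01$. With probability at least $0.6$, the squared overlap then exceeds $0.9$.

For uniform samples, $\psi(0)$ is independent of the $b^{(k)}$. For each fixed $T$, Hoeffding's inequality for the real and imaginary parts gives

$$
\Pr_b\big[\,|\langle\xi_b|T|\psi(0)\rangle|^2\ge\tfrac12\,\big]\le4e^{-r/8}.
$$

There are at most $2^{t+1}$ possible hypotheses. By a union bound, none reaches squared overlap $1/2$, except with probability $2^{t+3}e^{-12.5t}$. The two cases are therefore distinguishable in polynomial time, contradicting the assumption. ∎
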